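# The Learning Toll of Large Random Hidden Markov Tasks: A Power Law up to a Quasi-Polynomial Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning toll, the mutual information between a task and a context of $T$ symbols, is what an ideal in-context learner loses for not being told the task. In regular families it grows as $\frac{\dim}{2}\ln T$. We determine how long a context must be before this describes hidden Markov tasks with uniform Dirichlet rows, a fixed alphabet of $A$ symbols and a large number $S$ of states. Let $T_*=S^{2\log_A S}$. For $S^2\le T\le T_*$ the toll is within constant factors of $T^{\ln A/\ln S}\ln S$. At any fixed polynomial length it is therefore $O(\ln S)$, although a task has about $S^2$ parameters. For $T\ge T_*$ it is $\frac{\dim}{2}\ln(T/T_*)+O(\dim\cdot\ln T/\ln S)$. The same estimates hold for the logarithm of the pool size at which memorizing tasks stops saving a nat. Recovering the task to entrywise accuracy $S^{-2}$, up to relabeling, takes $T_*$ symbols up to factors polynomial in $S$.

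## 1 Introduction

A task can have many more parameters than a context reveals. Anonymous (2027) measures what a context does reveal by the *learning toll* $\Lambda(T)=I(\theta;X_{1:T})$. That paper uses it to predict both the loss of a trained transformer and the pool size at which pretraining stops memorizing. Its Proposition 1, following Clarke & Barron (1990), gives $\Lambda(T)=\frac{\dim}{2}\ln T+c_\pi+o(1)$ for smooth families of i.i.d. examples. Its hidden Markov tasks fall outside that proposition, and their computed toll grows much more slowly than their dimension suggests. This raises two questions. *(1) How much does a context reveal about a random hidden Markov task?* And *(2) from what length on could the parameter count be extended to such tasks?*

Work on learning hidden Markov models gives partial answers. Almost every model is determined by its exact probabilities of words of logarithmic length (Huang et al., 2016). Yet for random walks on dense random graphs with small alphabets, polynomially many samples carry a negligible share of the bits in the transition matrix (Sharan et al., 2017). These results determine neither the order of the information nor the length at which the parameters become visible.

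We answer both questions for the prior of Anonymous (2027), with the alphabet fixed and the number of states large. From $S^2$ to $T_*=S^{2\log_AS}$ the toll is a power of the context length, up to constant factors. No extension of Proposition 1 to this family can be accurate at polynomial lengths, even within a constant factor (§3). The same law places the switch from memorizing to learning, and the same $T_*$ places the recovery of the task (§4).

## 2 From hidden states to word statistics

**The task family.** A task is a pair $\theta=(P,B)$ of an $S\times S$ transition matrix and an $S\times A$ emission matrix. Under the prior $\pi$, all rows are independent and uniform on their simplices. The first hidden state is uniform, the alphabet is $\{0,\dots,A-1\}$, and $\dim=S(S-1)+S(A-1)$.

Throughout, $A\ge2$ is fixed and $S\ge S_0(A)$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $A$. Put

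$$\beta=\frac{\ln A}{\ln S},\qquad T_*=S^{2\log_AS},\qquad\text{so that }T_*^{\beta}=S^2 .$$

**The switch.** Let $p_\theta$ be the law of the context and $M=\mathbb E\,p_\theta$. For $K$ independent tasks from $\pi$, Anonymous (2027) defines the retrieval margin and the switch at one nat by

$$\Delta(K,T)=\mathbb E\,D_{\rm KL}\Big(\tfrac1K\textstyle\sum_kp_{\theta_k}\,\Big\|\,M\Big),\qquad K^*(T)=\min\{K:\Delta(K,T)\le1\}.$$

Theorem 2 of that paper gives, for every family,

$$\Lambda(T)\le\ln K^*(T)+1.\tag{1}$$

**Longer words carry fainter signals.** Let $u=\mathbf 1/\sqrt S$, $E=P-uu^\top$ and $D_x=\operatorname{diag}(B_{1x},\dots,B_{Sx})$. For a word $w$ of length $k$,

$$p_\theta(w)=u^\top D_{w_1}P\cdots PD_{w_k}u,\qquad b(w):=u^\top D_{w_1}E\cdots ED_{w_k}u.$$

The $b(w)$ are Boolean cumulants (Speicher & Woroudi, 1997). They hold the part of a word's probability that shorter words do not explain.

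The following heuristic guides the proofs. Since $\|E\|$ is of order $S^{-1/2}$, a cumulant of length $k$ has size about $S^{-k/2}$. A context measures frequencies to accuracy $T^{-1/2}$, so it sees words up to length $\log_ST$. There are about $T^\beta$ of these, and their number reaches $S^2$ at $T_*$.

## 3 The toll follows a power law before it counts parameters

**Theorem 1 (Size of the toll).** *For the family of §2, with $A$ fixed and $S\ge S_0(A)$,*

$$c\,T^\beta\ln S\le\Lambda(T)\le C\,T^\beta\ln S\qquad(S^2\le T\le T_*),\tag{2}$$

$$\Big|\Lambda(T)-\frac{\dim}{2}\ln\frac{T}{T_*}\Big|\le C\,\dim\cdot\frac{\ln T}{\ln S}\qquad(T\ge T_*).\tag{3}$$

All three theorems are proved in Appendix A. The lower bounds take most of the work. Word statistics are functions of one matrix, used about $\log S$ times, and we must show that a constant fraction of them vary freely at their natural scale. Losing a power of $S$ at each use would change the exponents. Lemma 8 loses only a constant factor per use.

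**Corollary 1 (The limit of the parameter count).** *In the same setting, uniformly over $T\ge2$,*

$$\frac{\Lambda(T)}{\frac{\dim}{2}\ln T}=\Big(1-\frac{\ln T_*}{\ln T}\Big)_++O\Big(\frac1{\ln S}\Big).$$

For $T\ge T_*$ this is (3). For $T=S^k$ with $2\le k\le2\log_AS$, (2) bounds the ratio by $CA^k/(kS^2)\le C/\ln S$. For $T<S^2$, monotonicity gives $\Lambda(T)\le C\ln S$.

> **The parameter count needs a quasi-polynomial context.** At length $S^k$, for fixed $k\ge2$, the toll is of order $A^k\ln S$. For fixed $\varepsilon\in(0,1)$, it first reaches a share $1-\varepsilon$ of $\frac{\dim}{2}\ln T$ at $T=T_*^{(1+o(1))/\varepsilon}$.

## 4 The same law locates the switch and the recovery of the task

Anonymous (2027) proves a converse to (1) for dice under a uniform prior. A weaker converse holds here.

**Theorem 2 (Size of the switch).** *In the setting of Theorem 1, (2) and (3) also hold with $\ln K^*(T)$ in place of $\Lambda(T)$.*

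At a fixed polynomial context length, a pool of polynomially many tasks is thus already too large for memorizing to save more than a nat.

For an estimate $\hat\theta$, let $\operatorname{err}(\hat\theta,\theta)$ be the largest entrywise error in $P$ and $B$, minimized over relabelings of the states. The probabilities below are over both the task and its context.

**Theorem 3 (Recovery threshold).** *In the setting of Theorem 1:*

*(a) Some estimator has $\operatorname{err}\le S^C\sqrt{T_*/T}$ with probability at least $1-1/S$.*

*(b) If an estimator has $\operatorname{err}\le S^{-2}$ with probability at least $\frac12$, then $T\ge S^{-C}T_*$. If it has $\operatorname{err}\le1/(4S)$ with probability at least $\frac12$, then $T\ge S^{-C\ln\ln S}\,T_*$.*

> **The power law ends where the task becomes recoverable.** Accuracy $S^{-2}$ takes $S^{2\log_AS+O(1)}$ symbols, and the constant $2$ in that exponent is exact.

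## 5 Related work

The closest result is that of Sharan et al. (2017), to whom we owe the idea that fast forgetting limits the information in a dense chain's output. They rule out polynomial sample sizes for random regular graphs of polynomial degree and polylogarithmic alphabets. For Dirichlet chains we obtain matching bounds on the information and a sharp leading exponent for recovery. Huang et al. (2016) bound sample complexity through a Hankel singular value whose analysis they leave open. Polynomial guarantees are known for sparse transitions under further conditions (Sharan et al., 2017; Bhaskara et al., 2019), and Abraham et al. (2021) treat two-state chains close to independence. In the worst case over tasks, the parameter count governs prediction risk already at polynomial lengths (Han et al., 2024). Bialek et al. (2001) associate power-law information with nonparametric classes. Here a finite model under a flat prior shows it over a long range.

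Our upper bound is a covering argument in the manner of Haussler & Opper (1997). The lower bound reveals a matrix one product at a time, as Bolthausen (2014) does for Gaussian matrices, and uses the time reversal of Dirichlet environments (Sabot, 2011). The last stage of recovery is the standard spectral argument (Chang, 1996; Hsu et al., 2012), arranged to lose each small singular value only once.

## 6 Discussion

**What the family shows.** Anonymous (2027) computes tolls directly because the asymptotic formula is inaccurate at practical lengths. For one of that paper's own priors, the formula is too large by a factor of order $S^2$ at every fixed polynomial length $S^k$, $k\ge2$. The toll itself still gives the order of $\ln K^*$.

**What is not proved.** The constants are not explicit, so the theorems do not cover the experiments with two and four states. Equation (2) fixes the cumulative toll only up to constant factors. We do not prove $\ln K^*=\Lambda+O(1)$, and we make no claim about running time or trained transformers.

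## A Proofs

By (1), Theorems 1 and 2 follow from upper bounds on $\ln K^*$ (§A.2) and lower bounds on $\Lambda$ (§A.4, §A.6). Unnumbered constants may change from line to line. We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\Pi=I-uu^\top$, and $D[a]=\sum_xa_xD_x$. Note that $\|D[a]\|\le|a|$ and $E=P\Pi$.

### A.1 Typical tasks and two statistical tools

**Lemma 1 (Typical tasks).** *There are constants $C_0\ge1$ and $c_0>0$ such that, with probability at least $1-S^{-3}$, the task is typical in the following sense.*

- (T1) $\|E\|\le\eta:=C_0/\sqrt S$.
- (T2) $b(x)\ge3/(4A)$ for every symbol $x$.
- (T3) For every unit $a\in\mathbb R^A$, at least $S/2$ diagonal entries of $D[a]$ have absolute value at least $c_0$.
- (T4) All entries of $P$, and all gaps between diagonal entries of $D_1$, are at least $S^{-7}$.

*Proof.* Write $P=\Gamma^{-1}\Xi$, where $\Xi$ has i.i.d. standard exponential entries and $\Gamma$ is the diagonal matrix of its row sums. Then $E=\Gamma^{-1}(\Xi-\mathbf 1\mathbf 1^\top)\Pi$. All row sums exceed $S/2$ except with probability $Se^{-cS}$. A matrix with independent centered entries of bounded fourth moment has expected norm $O(\sqrt S)$ (Latała, 2005). A 1-Lipschitz function of independent exponentials exceeds its mean by $t$ with probability at most $Ce^{-ct}$ (Bobkov & Ledoux, 1997). So (T1) fails with probability at most $Ce^{-c\sqrt S}$.

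By compactness, some $c_0$ satisfies $\Pr(|\sum_xa_xB_{1x}|\le2c_0)\le\frac14$ for all unit $a$. Hoeffding's inequality on a finite $c_0$-net of the sphere gives (T3) except with probability $Ce^{-cS}$. The same inequality gives (T2). Entries of $P$ and $B$ have densities at most $S$ and $A$, so (T4) fails with probability $O(S^{-4})$. ∎

Let $\mu$ be the stationary law of $P$, and $\bar p(w)$ the stationary probability of a word. Let $\hat p(w)$ be its frequency among the windows of the context.

**Lemma 2 (Word frequencies).** *Let $\theta$ be typical, $T\ge S^2$ and $k\le2\log_AS+C$. Every word of length $k$ has $\mathbb E_\theta(\hat p(w)-\bar p(w))^2\le Ck/T$. With probability at least $1-S^{-2}$, all these errors are at most $S^C/\sqrt T$.*

*Proof.* If $z\perp u$, then $z^\top P^j=z^\top E^j$. Two rows of $P^j$ therefore differ by at most $\sqrt{2S}\,\eta^j\le C2^{-j}$ in $\ell_1$. Put $Y_t=\mathbb 1\{X_{t:t+k-1}=w\}-\bar p(w)$. Conditioning on the past gives $|\mathbb E_\theta Y_tY_{t+k+j}|\le C2^{-j}$ for $j\ge0$. Summing proves the first claim. Markov's inequality and a union bound give the second. ∎

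**Lemma 3 (Fano's inequality).** *Suppose an event $\mathcal E$ of $(\theta,X_{1:T})$ has probability at least $\rho$, and $\pi\{\theta:(\theta,x)\in\mathcal E\}\le e^{-\lambda}$ for every $x$. Then $\Lambda(T)\ge\rho\lambda-\ln2$.*

This is data processing for the indicator of $\mathcal E$, under the joint law and the product of its marginals.

### A.2 Proof of the upper bounds

**Step 1: cumulants control predictions.** Let $\theta,\theta'$ be typical. Suppose $|b(w)-b'(w)|\le\varepsilon(4A)^{1-k}$ for every $k$ and every word of length $k$. Expand each $P$ as $uu^\top+E$ and group terms by the last occurrence of $uu^\top$:

$$p_\theta(x_{1:t})=\sum_{j=0}^{t-1}p_\theta(x_{1:t-j-1})\,b(x_{t-j:t}).$$

The predictions $q_t=p_\theta(x_t\mid x_{<t})$ thus satisfy

$$q_t=b(x_t)+\sum_{j=1}^{t-1}\frac{b(x_{t-j:t})}{q_{t-1}\cdots q_{t-j}}.$$

By induction, $q_t\ge\frac3{4A}-\sum_{j\ge1}(2A\eta)^j\ge\frac1{2A}$, and likewise for $q'_t$. A second induction gives

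$$|q_t-q'_t|\le\varepsilon\sum_{j\ge0}2^{-j}+4\varepsilon\sum_{j\ge1}j(2A)^{j+1}\eta^j\le4\varepsilon.$$

Bounding each conditional divergence by $\chi^2$ yields $D_{\rm KL}(p_\theta\|p_{\theta'})\le32A^2T\varepsilon^2$.

Label a typical task by the integers nearest to

$$\lambda_T(w)=12A(4A)^{k-1}\sqrt T\,b(w)$$

for all words $w$, where $k$ is the length of $w$. Two tasks with the same label are within divergence $\frac14$. Let $N(T)$ be the number of labels.

**Step 2: counting labels up to $T_*$.** With $\gamma=4A\eta$, we have $|\lambda_T(w)|\le12A\sqrt T\gamma^{k-1}$. Let $k_T$ be the last $k$ at which this bound is at least $\frac12$. Then

$$k_T\le(1+C/\ln S)\log_ST+2.$$

Longer words round to zero. A word of length $k\le k_T$ has at most $3\gamma^{-(k_T-k+1)}\le S^{k_T-k+1}$ possible values. For $T\le T_*$ we have $k_T\le\log_ST+C$, so

$$\ln N(T)\le\ln S\sum_{k\le k_T}A^k(k_T-k+1)\le C\,T^\beta\ln S.\tag{4}$$

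**Step 3: counting labels beyond $T_*$.** We use the following bound.

**Lemma 4 (Warren, 1968; Pollack & Roy, 1993).** *Any $n\ge1$ real polynomials of degree at most $k$ in $d\ge2$ variables realize at most $(Ckn)^d$ sign vectors in $\{-,0,+\}^n$, with $C$ absolute.*

Fix the label at $T_*$. Each $\lambda_T(w)$ then lies in an interval of length $\sqrt{T/T_*}$, and its rounding is decided by comparison with the half-integers there. The label at $T$ is therefore decided by the signs of at most $4A^{k_T}\sqrt{T/T_*}$ polynomials of degree at most $2k_T$ in $\dim$ variables. Lemma 4 and (4) give

$$\ln N(T)\le CS^2\ln S+\dim\cdot\Big(\tfrac12\ln\frac T{T_*}+Ck_T\Big)\le\frac{\dim}2\ln\frac T{T_*}+C\dim\cdot\frac{\ln T}{\ln S}.\tag{5}$$

**Step 4: a bound for all tasks.** On $n\ge1$ symbols from an alphabet of size $a$, any i.i.d. law is pointwise at most $\prod_{j=0}^{n-1}\frac{j+a/2}{j+1/2}\le a\,n^{(a-1)/2}$ times the Dirichlet$(\frac12)$ mixture (Davisson et al., 1981). As in Gassiat & Boucheron (2003), apply this to each row of $P$ and $B$ along a hidden path, and sum over paths. This gives a law $Q$ with

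$$p_\theta\le e^RQ\quad\text{for all }\theta,\qquad R=\tfrac{\dim}2\ln T+S\ln(SA).$$

Next, condition on the pool member $\theta$ that generated the context $X$, and apply Jensen's inequality to the other members. This gives the soft-covering bound (Hayashi, 2006)

$$\Delta(K,T)\le\mathbb E\ln\Big(1+\frac{p_\theta(X)}{K\,M(X)}\Big).\tag{6}$$

Since $\mathbb E[Q(X)/M(X)]\le1$, we get $\Delta\le\ln(1+e^R/K)$ and $\ln K^*\le R+\ln2$. If $\ln T\ge\ln^3S$, then $\ln T_*=O(\ln T/\ln S)$, so this is the upper bound in (3).

**Step 5: from labels to pools.** Let $\ln T\le\ln^3S$. Partition the typical tasks by label, and put the atypical tasks in one more cell. If $M_{\mathcal C}$ is the conditional mixture over the cell $\mathcal C$ containing $\theta$, then $M\ge\pi(\mathcal C)M_{\mathcal C}$. Hence (6) is at most

$$\mathbb E\frac1{K\pi(\mathcal C)}+\mathbb E\ln_+\frac{p_\theta(X)}{M_{\mathcal C}(X)}.$$

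The first term is at most $(N(T)+1)/K$. For any laws $p,q$ we have $\mathbb E_p\ln_+(q/p)\le1/e$. By Step 1 and convexity of divergence, typical cells thus contribute at most $\frac14+\frac1e$ to the second term. The atypical cell contributes at most $S^{-3}(R+1)=o(1)$. Therefore $K^*\le4(N(T)+1)$, and (4) and (5) finish the proof. ∎

### A.3 Likelihood vectors grow at the full rate

A sequence of *queries* consists of orthonormal vectors $e_1,\dots,e_n\perp u$. Each $e_i$ is a measurable function of $B$ and the earlier *answers* $Pe_1,\dots,Pe_{i-1}$. If a construction below degenerates, it is continued by a fixed rule.

**Lemma 5 (Rudelson & Vershynin, 2015).** *If a random vector has independent coordinates with densities at most $L$, its orthogonal projection on any $n$-dimensional subspace has density at most $(CL)^n$ almost everywhere, with $C$ absolute.*

**Lemma 6 (Density of the answers).** *Given $B$, the answers to $n$ queries have joint density at most $(CS)^{Sn}$. Given also the answers, $P$ is uniform on the stochastic matrices consistent with them.*

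*Proof.* **Step 1: fixed queries.** Let $p$ be one row, and $f$ the density of $(\langle p,e_i\rangle)_{i\le n}$, defined by volumes of sections of the simplex. Multiplying $p$ by an independent Gamma$(S)$ variable, of density $\phi$, gives i.i.d. exponentials. Lemma 5, applied to the span of $u,e_1,\dots,e_n$, gives

$$\sqrt S\,\phi(t)\,t^{-n}f(z)\le C^{n+1}\quad\text{for almost all }(t,z).$$

On $t\in[S,S+1]$, Stirling's formula gives $\sqrt S\phi(t)\ge c$. So $f\le(CS)^n$ almost everywhere. As $f$ is log-concave, the bound holds everywhere. The $S$ rows are independent.

**Step 2: adaptive queries.** Given the first $i-1$ answers, $e_i$ is fixed, and $Pe_i$ is a block of orthonormal coordinates on the remaining affine space of matrices. Apply Fubini's theorem one query at a time. The density at a list of answers is then the normalized volume of the section they define, and the conditional law is uniform on that section. Step 1 bounds this volume, with the queries frozen at the values those answers produce. ∎

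**Lemma 7 (One new query).** *Let $v$ and a unit vector $z$ be functions of $B$ and the answers. For $\kappa,t>0$,*

$$\Pr\Big(\operatorname{dist}\big(v,\operatorname{span}(u,e_1,\dots,e_n)\big)\ge\kappa,\ \ |z^\top Pv|\le t,\ \ \min_{s,s'}P_{ss'}\ge S^{-7}\Big)\le S^8t/\kappa.$$

*Proof.* Condition on $B$ and the answers. Let $e$ be the unit vector along the component of $v$ orthogonal to that span, and pick $s$ with $|z_s|\ge S^{-1/2}$. Adding multiples of $e$ to row $s$ preserves the answers and the row sums. By Lemma 6, $P$ is uniform on each chord in this direction. A chord containing a matrix with all entries at least $S^{-7}$ has length at least $2S^{-7}$. Along it, $z^\top Pv$ has slope at least $\kappa/\sqrt S$ in absolute value. ∎

For a word $w$ of length $k$, let $f_w=D_{w_1}P\cdots PD_{w_k}\mathbf 1$ be its vector of likelihoods from each starting state. Define

$$g_0=u,\qquad g_{Ai+x}=D_xPg_i\quad\big(0\le x<A,\ (i,x)\ne(0,0)\big).$$

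The *level* $|i|$ is the number of base-$A$ digits of $i$, with $|0|=0$. Thus $\sqrt S\,g_i=f_w$ for a fixed word of length $|i|$. Let $h_i$ be the distance from $g_i$ to the span of its predecessors, with $h_0=1$. Let $m_0$ be the largest integer with $A^{m_0}\le S/4$.

**Lemma 8 (Growth).** *With probability at least $1-2S^{-3}$, the task is typical and, for every $1\le m\le m_0$, the geometric mean of $h_i$ over level $m$ is at least $S^{-m/2-C}$.*

*Proof.* Fix $B$ satisfying (T3). For $1\le x<A$, we have $h_x=|D[a]u|$ for some $a$ with $a_x-a_0=1$. Hence $h_x\ge c_0/2$.

**Step 1: the queries.** Orthonormalize $g_0,\dots,g_{A-1}$ to obtain $e_0,\dots,e_{A-1}$. For $i=1,\dots,A^{m_0-1}-1$ in turn, set

$$y_i=\sqrt S\,Pe_i,\qquad W_i=\operatorname{span}(e_j:j<Ai),\qquad\sigma_i=\min_{|a|=1}\operatorname{dist}(D[a]y_i,W_i).$$

Then obtain $e_{Ai},\dots,e_{Ai+A-1}$ by orthonormalizing $D_0y_i,\dots,D_{A-1}y_i$ against $W_i$. Both $e_i$ and $W_i$ depend only on earlier answers. Under (T1), $\sigma_i\le|y_i|\le C_0$.

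Suppose the $\sigma_i$ are positive. For $j<i$, the vector $D_xPg_j$ lies in the span of $g_0,\dots,g_{Ai-1}$. This includes $j=x=0$, because $\sum_xD_xu=u$. By induction, the $e_i$ are the Gram–Schmidt vectors of the $g_i$, and $g_{Ai+x}\equiv h_iD_xy_i/\sqrt S$ modulo $W_i$. Consequently

$$h_{Ai+x}\ge h_i\sigma_i/\sqrt S.\tag{7}$$

**Step 2: one integral.** Fix a subspace $W$ of dimension at most $S/4$, and put $\sigma(y)=\min_{|a|=1}\operatorname{dist}(D[a]y,W)$. Suppose $|y|\le C_0$ and $\sigma(y)\le t\le1$. Then $\operatorname{dist}(D[a]y,W)\le Ct$ for some $a$ in a $t$-net of the sphere, of size at most $(3/t)^A$.

By (T3), $D[a]$ followed by projection on $W^\perp$ has at least $S/4$ singular values of size at least $c_0$. So the component of $y$ in a subspace of dimension $\lceil S/4\rceil$, determined by $a$ and $W$, has norm at most $Ct$. A unit ball in $\mathbb R^k$ has volume at most $(C/\sqrt k)^k$. The set of such $y$ therefore has volume at most

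$$(C/\sqrt S)^S\,t^{S/4-A}\le(C/\sqrt S)^S\,t^{S/5}.$$

Integrating this tail bound gives

$$\int_{|y|\le C_0}\sigma(y)^{-S/10}\,dy\le(C/\sqrt S)^S.$$

**Step 3: all queries together.** By Lemma 6, $(y_1,\dots,y_n)$ has density at most $(C\sqrt S)^{Sn}$. Integrate over $y_n$, then $y_{n-1}$, and so on. The powers of $\sqrt S$ cancel, leaving

$$\mathbb E\prod_{i\le n}\sigma_i^{-S/10}\,\mathbb 1\{|y_i|\le C_0\}\le C^{Sn}.$$

For small $c$, the probability that (T1) holds and $\prod_{i\le n}\sigma_i<c^n$ is thus at most $e^{-Sn}$. Exclude these events for all $n$.

Each level contains at least half of the indices up to its end, and $\sigma_i\le C_0$. So the geometric mean of $\sigma_i$ over each level is at least a constant $c_1$. By (7), the geometric mean of $h_i$ over level $m$ is at least $\frac{c_0}2(c_1/\sqrt S)^{m-1}$. As $m\le\log_2S$, this is at least $S^{-m/2-C}$. ∎

The next lemma transfers these estimates from the future of the chain to its past.

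**Lemma 9 (Sabot, 2011).** *The reversed chain $\tilde P_{ss'}=\mu_{s'}P_{s's}/\mu_s$ has the same law as $P$.*

We recall the argument of Sabot & Tournier (2011). A closed path with transition counts $n_{ss'}$ has expected probability

$$\prod_s\frac{(S-1)!\,\prod_{s'}n_{ss'}!}{(S-1+\sum_{s'}n_{ss'})!}.$$

Replacing $P$ by $\tilde P$ transposes the counts. This leaves the expression unchanged, since the path enters each state as often as it leaves it. By recurrence, closed paths determine the averaged law of the walk, and the walk's transition frequencies determine the matrix.

Tildes denote quantities of the task $(\tilde P,B)$. For words $v,w$, with $\overleftarrow v$ the reversal of $v$, the Markov property gives

$$\bar p(\overleftarrow v\,w)=\tilde f_v^\top\operatorname{diag}(\mu)\,Pf_w.\tag{8}$$

Under (T4), every $\mu_s$ is at least $S^{-7}$.

### A.4 Proof of the lower bound in (2)

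Call $\theta$ *good* if the conclusion of Lemma 8 holds for it and for its reversal. This has probability at least $1-4S^{-3}$. Fix $1\le m\le m_0$. Level $m$ has $n=(A-1)A^{m-1}$ indices. Put $r=n^2$.

**Step 1: a large Jacobian.** Let $l_i=\operatorname{diag}(\mu)\tilde g_i$. Then $l_0=\mu/\sqrt S$ and $l_{Ai+x}=D_xP^\top l_i$ for $(i,x)\ne(0,0)$. Let $e_i'$ and $h_i'$ be their Gram–Schmidt vectors and distances. For a good task, $h_i'\ge S^{-7}\tilde h_i$. By (8), the $r$ numbers

$$\Phi_{ij}=S\,l_i^\top Pg_j\qquad(|i|=|j|=m)$$

are stationary probabilities of fixed words of length $2m$.

Perturb $P$ along the $r$ orthonormal matrices $e_i'e_j^\top$ with $|i|=|j|=m$. These annihilate all $g_k$ of lower level on the right and all $l_k$ of lower level on the left. They therefore preserve the row sums and $\mu$, and by induction every $g_k$ and $l_k$ of level at most $m$. On these perturbations, the derivative of $\Phi$ is $S$ times a Kronecker product of two triangular matrices. Its determinant is

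$$S^r\Big(\prod_{|i|=m}h_i'\Big)^n\Big(\prod_{|j|=m}h_j\Big)^n\ge S^{-(m+C)r}.$$

Use the first $S-1$ columns of $P$ as coordinates. The perturbations have norm at most $1$ in these coordinates, and there are at most $S^{2r}$ sets of $r$ coordinates. By Cauchy–Binet and Hadamard's inequality, some such set $I$ has

$$|\det\partial_I\Phi|\ge S^{-(m+C)r}.\tag{9}$$

**Step 2: small cubes have small prior mass.** Fix $I$, $B$ and the coordinates outside $I$. The remaining coordinates are uniform on a convex set. If this set contains a good task, it contains a cube of side $S^{-7}$, obtained by decreasing those coordinates. The conditional density is then at most $S^{7r}$.

By the Markov chain tree theorem, the entries of $\mu$ are polynomials of degree at most $S-1$ divided by their positive sum. So $\Phi=y$ is a system of $r$ polynomial equations of degree at most $2S$. By Bézout's theorem it has at most $(2S)^r$ nondegenerate solutions.

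By the area formula, the points that satisfy (9) and map into a given cube of side $2\varepsilon$ have volume at most $(2S)^r(2\varepsilon)^rS^{(m+C)r}$. Multiply by the density, average over the fixed variables and sum over $I$. For every $y$,

$$\pi\{\theta\text{ good}:\|\Phi(\theta)-y\|_\infty\le\varepsilon\}\le(S^{m+C}\varepsilon)^r.$$

**Step 3: information.** Lemma 2 estimates $\Phi$ to within $\varepsilon=S^C/\sqrt T$. For a suitable constant $C_1$, the last display is at most $S^{-r}$ whenever $T\ge S^{2m+C_1}$. Lemma 3 then gives $\Lambda(T)\ge\frac r2\ln S-\ln2$.

For $S^{2+C_1}\le T\le T_*$, choose

$$m=\min\{m_0,\lfloor(\log_ST-C_1)/2\rfloor\}\ge\tfrac12\log_ST-C.$$

Then $r\ge cT^\beta$, as required.

**Step 4: shorter contexts.** For $S^2\le T\le S^{2+C_1}$ we have $T^\beta\le C$, so it suffices to show $\Lambda(T)\ge c\ln S$. Given $P$, the number $\bar p(1)=\sum_s\mu_sB_{s1}$ has density at most $C/|\mu|\le C\sqrt S$, by Lemma 5. By Lemma 2, it lies within $C/S$ of $\hat p(1)$ with probability at least $\frac12$. Lemma 3 gives $\Lambda(T)\ge\frac14\ln S-C$. ∎

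### A.5 A bounded number of further symbols reaches every direction

Let $m_1=m_0+16A$, and let $F$ be the matrix whose columns are the $f_w$ for words of length $m_1$.

**Lemma 10 (Full rank).** *With probability at least $1-CS^{-2}$, the task is typical, $\|P^{-1}\|\le S^{13}$, and $F$ has a right inverse of norm at most $S^{m_0/2+C}$.*

*Proof.* Work on the event of Lemma 8. Let $\|v\|_m$ be the least $\max_w|\alpha_w|$ over representations $v=\sum_w\alpha_wf_w$ by words of length $m$, and infinity if there is none. We have $D_xPf_w=f_{xw}$, $Pf_w=\sum_xf_{xw}$ and $f_w=\sum_xf_{wx}$. Therefore

$$\|D_xPv\|_{m+1},\ \|Pv\|_{m+1},\ \|v\|_{m+1}\ \le\ \|v\|_m.\tag{10}$$

The $f_w$ are nonnegative and sum to $\mathbf 1$, so the mean $\bar v$ of the entries of $v$ satisfies $|\bar v|\le\|v\|_m$. As $Ev=P(v-\bar v\mathbf 1)$, we also have $\|D_xEv\|_{m+1}\le2\|v\|_m$.

**Step 1: a constant fraction of the directions.** Put $n=A^{m_0}>S/(4A)$. Define $r_i=g_i$ for $i<A$, and $r_{Ai+x}=D_xEr_i$ for $i\ge1$. By induction, $r_i-g_i$ is a combination of $g_j$ of lower level. Also $|r_i|\le\eta^{|i|-1}$ and $\|r_i\|_{m_0}\le2^{m_0}$ for $i<n$.

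The matrix with columns $S^{|i|/2}r_i$, $i<n$, has norm at most $S^C$. The product of its singular values is $\prod_{i<n}S^{|i|/2}h_i\ge S^{-Cn}$. Hence its largest $n_1=\lceil3n/4\rceil$ singular values are at least $S^{-8C}$. Let $V$ hold the corresponding left singular vectors. Every unit vector $v$ in their span satisfies

$$\|v\|_{m_0}\le S^{m_0/2+C}.\tag{11}$$

Let $U$ have columns $e_0,\dots,e_{n_0-1}$, where $n_0=n/A$. Both $U$ and $V$ are determined by $B$ and the answers in Lemma 8, which reveal $P$ only on the span of $U$.

**Step 2: filling the space.** Put $\ell=n_1-n_0\ge S/(16A)$. Choose a block $Y_0$ of $\ell$ orthonormal vectors in the span of $V$ and orthogonal to $U$. Set $Y_j=PY_{j-1}$. Stop when $Y_0,\dots,Y_J$ have $S-n_0$ columns in total, truncating the last block if needed. Then $J\le16A$.

We show by induction on $j$ that both matrices

$$[U,Y_0,Y_1,\dots,Y_j]\qquad\text{and}\qquad[V,Y_1,\dots,Y_j]$$

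have least singular value at least $\kappa_j$, where $\kappa_0=1$ and $\kappa_j=\kappa_{j-1}^2S^{-13}$. They have equally many columns and are square at $j=J$.

Assume the claim for $j-1$ and write $\kappa=\kappa_{j-1}$. Fix a column $Pv$ of $Y_j$, where $v$ is a column of $Y_{j-1}$. Continue querying $P$ on $Y_0,\dots,Y_{j-2}$ and on the other columns of $Y_{j-1}$, orthonormalized in that order. The vector $v$ is at distance at least $\kappa$ from the span of $u$ and all the queries. The answers determine $v$ and every column of both matrices other than $Pv$.

For either matrix, choose a unit $z$ orthogonal to those other columns. Lemma 7 gives $|z^\top Pv|\ge\kappa S^{-11}$ outside an event of probability $S^{-3}$. The whole induction excludes at most $2S$ such events.

Now suppose a combination of the columns has norm at most $1$. Its coefficients on $Y_j$ are each at most $S^{11}/\kappa$. Those columns have norm at most $2^J$, so the remaining coefficient vector has norm at most $(1+2^JS^{12}/\kappa)/\kappa$. The full coefficient vector has norm at most $S^{13}/\kappa^2$, which completes the induction.

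**Step 3: conclusion.** Since $J\le16A$, we have $\kappa_J\ge S^{-C}$. By (10) and (11), each column $v$ of $[V,Y_1,\dots,Y_J]$ has $\|v\|_{m_1}\le S^{m_0/2+C}$. The same bound, with a larger $C$, thus holds for every unit vector. Applying it to the coordinate vectors gives the right inverse.

For $P^{-1}$, fix an orthonormal basis $v_1,\dots,v_{S-1}$ of $u^\perp$. Apply the inductive step once, with $\kappa=1$, to $[u,Pv_1,\dots,Pv_{S-1}]$, querying only the other $v_i$. Since $Pu=u$, this matrix has the singular values of $P$. ∎

### A.6 Proof of Theorem 3 and the lower bound in (3)

**Step 1: the estimator.** For part (a) we may assume that $T/T_*$ exceeds a large fixed power of $S$, since the error never exceeds $1$. Choose a task $\hat\theta$ with positive entries whose stationary probabilities of words of length $2m_1+1$ are closest to $\hat p$ in maximum norm, up to $T^{-1/2}$.

With probability $1-O(S^{-2})$, the conclusion of Lemma 2 holds, and that of Lemma 10 holds for $\theta$ and its reversal. The stationary probabilities under $\hat\theta$ and $\theta$ then differ by at most $S^C/\sqrt T$ on words of lengths $2m_1$ and $2m_1+1$. Write $\approx$ for equality up to $S^C\sqrt{T_*/T}$ in norm.

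**Step 2: recovery up to similarity.** Put $L=P^\top\operatorname{diag}(\mu)\tilde F$. By (8), those probabilities are the entries of $L^\top F$ and $L^\top D_xPF$. Lemma 10 gives right inverses $F^+$ and $L^+$ with

$$\|F^+\|\,\|L^+\|\le S^{m_0+C}\le S^C\sqrt{T_*}.$$

Let hats on matrices refer to $\hat\theta$, and set $G=\hat FF^+$ and $H=(\hat LL^+)^\top$. Then $HG\approx I$ and $H\hat D_x\hat PG\approx D_xP$. So $G$ is invertible, and multiplying by $(HG)^{-1}$ gives $G^{-1}\hat D_x\hat PG\approx D_xP$. Summing over $x$, and then using $\|P^{-1}\|\le S^{13}$,

$$G^{-1}\hat PG\approx P,\qquad G^{-1}\hat D_xG\approx D_x.\tag{12}$$

**Step 3: removing the similarity.** By (T4) and Gershgorin's theorem, $G^{-1}\hat D_1G$ has one simple real eigenvalue near each diagonal entry of $D_1$. The eigenvalue equations and the gaps in (T4) show that its eigenvector matrix can be chosen $\approx I$. Multiply $G$ on the right by that matrix, which preserves (12).

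The columns of $G$ are now eigenvectors of the diagonal matrix $\hat D_1$, whose entries are distinct. After relabeling the states of $\hat\theta$, $G$ is diagonal, and so $\hat D_x\approx D_x$.

Let $z$ be the unit vector along $G^{-1}\mathbf 1$. From $\hat P\mathbf 1=\mathbf 1$ we get $z\approx Pz$, and hence $\Pi z\approx\Pi E\,\Pi z$. Since $\|E\|\le\frac12$, this forces $\Pi z\approx0$. All ratios of diagonal entries of $G$ are therefore $\approx1$, and $\hat P\approx P$. This proves part (a).

**Step 4: recovery requires information.** In the free coordinates, the prior has density $((S-1)!\,(A-1)!)^S\le S^{\dim}$. For any fixed estimate, the tasks within error $\delta$ have prior mass at most $S!\,(2\delta S)^{\dim}$. By Lemma 3, attaining error $\delta$ with probability at least $\rho$ implies

$$\Lambda(T)\ge\rho\Big(\dim\cdot\ln\frac1{2\delta S}-S\ln S\Big)-\ln2.\tag{13}$$

Insert $\delta=S^C\sqrt{T_*/T}$ and $\rho=1-1/S$ from part (a). For $T\ge T_*$ we have $\ln S=O(\ln T/\ln S)$, so (13) gives the lower bound in (3). This completes Theorems 1 and 2.

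**Step 5: part (b).** We may assume $T\le T_*$. With $\rho=\frac12$, (13) gives $\Lambda(T)\ge cS^2\ln S$ for $\delta=S^{-2}$, and $\Lambda(T)\ge cS^2$ for $\delta=1/(4S)$. Both exclude $T<S^2$, where $\Lambda(T)\le C\ln S$. By (2), they give $(T/T_*)^\beta\ge c$ and $(T/T_*)^\beta\ge c/\ln S$ respectively. Raising to the power $1/\beta=\log_AS$ proves the two claims. ∎
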